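# Lower Bounds for Swap Search in K-Means Clustering of Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

On binary data, a local minimum of the $p$-swap search for K-means is known to cost at most $3+\frac2p$ times the optimum, and an example with ratio $3-\epsilon$ is known. We prove that, for worst-case candidate sets, $3+\frac2p$ is exact for every $p$. This is a special case of an exact formula for smooth separable Bregman losses, none of which does better. We then let the search place centroids anywhere. On binary data with repeated rows allowed, the worst ratio is then $5$ for $p=1$ and at least $3+\frac1{9p}-O(p^{-3/2})$ for large $p$. Hence it is $3+\Theta(1/p)$, and no constant swap size reaches $3$.

## 1 Introduction

K-means asks for $K$ centroids that minimise the sum of squared distances from the data points to their closest centroids. The $p$-swap search keeps $K$ centroids from a candidate set $U$ and exchanges at most $p$ of them at a time until the cost no longer drops.

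Arya et al. [2] proved that this search has ratio exactly $3+\frac2p$ for metric K-median. For K-means, Kanungo et al. [6] proved the bound $(3+\frac2p)^2$ and gave an example with ratio $9-\epsilon$. Other methods now achieve $3+\ln 2+\epsilon$ on real data [1]. Tatti [7] showed that on binary data the swap search already achieves $3+\frac2p$, and gave an example with ratio $3-\epsilon$. This leaves open whether the term $\frac2p$ is needed.

There are three natural ways to try to remove it: a sharper analysis, a different loss, or more candidates. In this paper we will show that none of them does so. For the first two, we find the exact worst ratio for every $p$ and every separable Bregman loss with a continuously differentiable generator on $[0,1]$. It is never below $3+\frac2p$, and it equals this value for the squared Euclidean distance.

The third is the hardest, because a search with free centroids can merge and recentre clusters. Indeed, Tatti's example is no longer a local minimum for $p\ge2$: one can replace two centroids by their midpoint and spend the freed centroid elsewhere. Our main result is an example with ratio $3+\frac{1-o(1)}{9p}$ that withstands all real vectors as candidates. It determines the order of the second term. We do not determine its constant, which for large $p$ lies between $\frac19$ and $2$. Our bounds concern worst local minima, with $K$ and the dimension unrestricted.

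## 2 Budget Lemma

In this section we will fix the notation and give the tool with which we certify local minima.

Let $H$ be strictly concave and continuously differentiable on $[0,1]$, with $H(0)=H(1)=0$. The corresponding Bregman loss [3] of a binary vector $t$ at $y\in[0,1]^N$ is
$$L(t,y)=\sum_i \big(H(y_i)+H'(y_i)(t_i-y_i)\big).$$
The choice $H(x)=x(1-x)$ gives $\|t-y\|^2$, which we call the Euclidean case.

A data point may have a positive rational *weight* $w_t$. A coordinate may have a positive rational *width*, which multiplies its contribution to losses and squared norms. After scaling, weights are realised by repeating rows and widths by repeating columns, so the data remains binary.

The cost of a set of centroids is $C(S)=\sum_t w_t\min_{s\in S}L(t,s)$. A set $S\subseteq U$ is *$p$-stable* if its cost cannot be lowered by replacing at most $p$ of its elements with equally many other elements of $U$.

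**Lemma 1.** *Consider a swap that removes $A\subseteq S$, and assign each point to a closest centroid after the swap. Suppose that a number $g$ and budgets $\alpha_t$ satisfy the following.*

1. *$\alpha_t\le L(t,s)$ for all $t$ and all $s\in S-A$.*
2. *$\sum_t w_t\alpha_t=C(S)+g|A|$.*
3. *For every new centroid $c$, its profit $\sum_{t\text{ assigned to }c}w_t(\alpha_t-L(t,c))$ is at most $g$.*

*Then the swap does not lower the cost.*

*Proof.* The new cost is at least $\sum_t w_t\alpha_t$ minus the $|A|$ profits. □

The budgets are the usual dual variables of facility location [5], except that we choose them after seeing the swap.

In the Euclidean case profits have a closed form. A *site* is a triple $(y_i,w_i,r_i)$ consisting of a position, a positive weight and a budget. For a finite nonempty set $Y$ of sites, with total weight $w(Y)$ and weighted mean $\bar y$, let
$$Q(Y)=\sum_i w_i(w_ir_i-g)+\sum_{i<j}w_iw_j\big(r_i+r_j-\|y_i-y_j\|^2\big).$$
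We call the summands *single terms* and *pair terms*.

**Lemma 2.** *For every real vector $c$,*
$$\sum_i w_i\big(r_i-\|y_i-c\|^2\big)=g+\frac{Q(Y)}{w(Y)}-w(Y)\|c-\bar y\|^2 .$$

*Proof.* Combine the standard identity
$$\sum_i w_i\|y_i-c\|^2=w(Y)\|c-\bar y\|^2+\frac1{w(Y)}\sum_{i<j}w_iw_j\|y_i-y_j\|^2$$
with $w(Y)\sum_i w_ir_i=\sum_i w_i^2r_i+\sum_{i<j}w_iw_j(r_i+r_j)$. □

## 3 Bound for Bregman Clustering

In this section we will prove the upper bound that our first example matches. Define
$$\Delta=H'(0)-H'(1),\qquad \kappa=\Delta\sup_{0<x<1}\frac{x(1-x)}{H(x)} .$$
Letting $x$ tend to $0$ and to $1$ shows that $\kappa\ge\Delta/\min(H'(0),-H'(1))\ge2$. In the Euclidean case $\kappa=2$, and the next theorem is Tatti's bound.

**Theorem 1.** *Assume binary data and $U\subseteq[0,1]^N$. If $S$ is $p$-stable and $O\subseteq U$ has the same size, then $C(S)\le\big(1+(1+\frac1p)\kappa\big)C(O)$.*

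We need the test swaps of [2, 6], in the form used in [4, Section 2.4].

**Lemma 3.** *Let $|S|=|O|$ and let $\pi:O\to S$ be any map. There are swaps $(S_i,O_i)$ of size at most $p$, with nonnegative weights, such that $\pi^{-1}(S_i)\subseteq O_i$, each $o\in O$ occurs with total weight $1$, and each $s\in S$ occurs with total weight at most $1+\frac1p$.*

*Proof.* To each $s$ with $j\ge1$ preimages allot $j-1$ elements of $S$ without preimages, using no element twice. If $j\le p$, swap $s$ and these elements for the preimages, with weight $1$. Otherwise swap each allotted element for each preimage, with weight $1/(j-1)$. □

*Proof of Theorem 1.* We may assume unit weights and widths. Let $s_t\in S$ and $o_t\in O$ be closest to $t$. Fix $o\in O$ for which $X=\{t: o_t=o\}$ is nonempty, and let $x$ be the mean of $X$. Since $H'(1)\le H'\le H'(0)$,
$$\sum_{t,u\in X}\big(L(t,s_u)-L(u,s_u)\big)=\sum_i\sum_{t,u\in X}H'((s_u)_i)(t_i-u_i)\le |X|^2\Delta\sum_i x_i(1-x_i).$$
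The right side is at most $\kappa|X|^2\sum_iH(x_i)$. By concavity, this is at most $\kappa|X|\sum_{t\in X}L(t,o)$. Averaging over $u$, we find $\pi(o)\in S$ with
$$\sum_{t\in X}\big(L(t,\pi(o))-L(t,s_t)\big)\le\kappa\sum_{t\in X}L(t,o).$$
Every term on the left is nonnegative. If $X$ is empty, choose $\pi(o)$ arbitrarily.

In the swap $(S_i,O_i)$ of Lemma 3, send $t$ to $o_t$ if $o_t\in O_i$, and otherwise to $\pi(o_t)$ if $s_t\in S_i$. No swap lowers the cost, so the weighted sum of the changes gives
$$0\le C(O)-C(S)+\Big(1+\frac1p\Big)\kappa\,C(O).\qquad\square$$

## 4 A tight example

In this section we will show that Theorem 1 is exact. We combine a rectangular version of Tatti's product example with stars like those of Arya et al. [2].

**Theorem 2.** *For every $H$ as above, every $p\ge1$ and every $\epsilon>0$, there are a binary data set and sets $S,O$ of equal size such that $S$ is $p$-stable for $U=S\cup O$ and*
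$$\frac{C(S)}{C(O)}\ge 1+\Big(1+\frac1p\Big)\kappa-\epsilon .$$
*In the Euclidean case $O$ is a global optimum, and for $p=1$ the set $S$ is stable with all real vectors as candidates.*

*Proof.* Fix a rational $\xi\in(0,1)$. We define a set $\Omega_j$ of $j$ binary vectors. There is one coordinate for each $\sigma\in\{0,1\}^j$, and its width is the probability of $\sigma$ under independent bits with mean $\xi$. The $i$th vector has entry $\sigma_i$ there.

The loss between distinct members is $B=\Delta\xi(1-\xi)$. The loss of each member at the mean $\omega_j$ of $\Omega_j$ is $a_j=\mathbb E\,H\big(\frac1j\sum_i\sigma_i\big)$. By Jensen's inequality $a_j$ is nondecreasing, and it tends to $H(\xi)$.

Let $h\ge\max(p,2)$, $q=h+rp$ and $g=hB$. The data consists of the *grid* $\Omega_h\times\Omega_q$ and $r$ *stars*.

A star is the set of $p+1$ unit vectors of length $p+1$ if $H'(0)\le\Delta/2$, and the set of their complements otherwise. The loss between two of its points is $\Delta$. The loss of a point at their mean is $(p+1)H(\frac1{p+1})$ or $(p+1)H(\frac p{p+1})$, respectively, and so is at most $\Delta/2$. Scale the widths so that this loss is a number $e\le g$ as close to $g$ as we like. The loss between two points of a star is then at least $2e$. In the Euclidean case take $e=g$.

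Separate the $r+1$ components by giving each a very wide indicator coordinate. Let $S$ consist of the vectors $(\omega_h,y)$ for $y\in\Omega_q$ and the means of the stars. Let $O$ consist of the vectors $(x,\omega_q)$ for $x\in\Omega_h$ and all star points. Both sets have $q+r$ elements, and
$$\frac{C(S)}{C(O)}=\frac{hq\,a_h+r(p+1)e}{hq\,a_q}\ \longrightarrow\ \frac{a_h}{H(\xi)}+\Big(1+\frac1p\Big)\frac{e}{hH(\xi)}\qquad(r\to\infty).$$
A suitable $\xi$, a large $h$ and $e$ close to $hB$ give the claimed ratio.

Consider a swap. A grid point $(x,y)$ gets budget $a_h$, plus $B$ if $(\omega_h,y)$ is removed. A star point gets budget $e$. If the mean of a star is removed, we add $g$ to the budget of one of its points that is not swapped in. The first two conditions of Lemma 1 hold.

A new centroid $(x,\omega_q)$ profits only from the at most $p$ points $(x,y)$ with raised budgets, and by at most $B$ from each. A new star point has profit at most $e+(e+g-2e)=g$. Thus $S$ is $p$-stable.

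Now assume the Euclidean case and rescale so that $B=2$. Then $g=2h$ and $a_h=1-1/h$. A cluster $X$ whose pairwise squared distances are at least $\delta$ costs at least $(|X|-1)\delta/2$. An optimal partition into $q+r$ nonempty clusters does not mix components, so it has $j\ge h$ clusters in the grid. Its cost is at least
$$(hq-j)+(j-h)g\ge hq-h=C(O).$$
So $O$ is optimal.

Finally let $p=1$ and let the new centroid $c$ be arbitrary. It profits from only one component. The two points of a star have squared distance $4g$. If their mean is removed, we give the extra budget to the point farther from $c$, which is at squared distance at least $g$ from $c$. The profit from either point, or from both, is then at most $g$.

Suppose instead that $c$ profits from $n_0\le h$ grid points with raised budgets and from $n_1$ others. The pair term of two raised points is $2a_h+2$. Each of the other points has at most one positive pair term, which equals $2a_h$. Hence
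$$Q\le n_0\big(a_h+2-2h+(n_0-1)(a_h+1)\big)+n_1(3a_h-2h)\le0,$$
and Lemma 2 bounds the profit by $g$. □

## 5 An example with free centroids

In this section we will prove our main result. We work in the Euclidean case. Let $\rho_p$ be the supremum of the ratio between the cost of a $p$-stable set and the optimal cost, over binary data sets with repeated rows allowed, when $U=[0,1]^N$. Theorems 1 and 2 give $\rho_p\le3+\frac2p$ and $\rho_1=5$.

**Theorem 3.** *As $p\to\infty$, we have $\rho_p\ge3+\frac1{9p}-O(p^{-3/2})$. Consequently there is a constant $c_0>0$ such that $3+\frac{c_0}p\le\rho_p\le3+\frac2p$ for all $p\ge1$.*

Plain stars no longer work, since the search can split off one point and recentre the rest. We will hold the centroid of each star in place with additional points. These points must not attract any other centroid, so we spread them thinly over many clusters of the competing solution. The idea of placing data between the nodes of a high-dimensional grid comes from [6].

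### The data

Fix a large integer $n$ and put
$$m=n^2-n,\qquad p=\frac m2,\qquad g=36,\qquad E=36+\frac8{m+1},\qquad \lambda=22+\frac E9 .$$
Define $\gamma$, $\mu$, $W$ and $W'$ by
$$\mu=\frac{36(1+n^{-3})}{36-\gamma},\qquad W=\Big(n-\frac1n\Big)\mu,\qquad W'=\frac2n,\qquad \gamma W+\lambda W'=36-\frac{80}{n^2}.\tag{1}$$
The last equation prescribes a rational value for $\gamma/(36-\gamma)$. So $\gamma$ is rational, $n\gamma\to36$, $\mu\to1$ and $\lambda\to26$. For large $n$ we have
$$0<\gamma<1,\quad \mu>1,\quad E<37,\quad \mu\lambda\le27,\quad \lambda W'\le8,\quad 27W'\le2\gamma,\quad \gamma W'<\frac{80}{n^2}.\tag{2}$$

Let $d$ be a large multiple of $n$. From here on, $o(1)$ refers to $d\to\infty$ with $n$ fixed, uniformly over swaps.

The *vertices* are the elements of $\{1,\dots,nd\}^d$, and $K$ is their number. A vertex is *heavy* if its coordinate sum is divisible by $n^2$, and *light* otherwise. A *line* in direction $i$ consists of the $nd$ vertices obtained by fixing all coordinates but the $i$th. Exactly a fraction $n^{-2}$ of each line is heavy.

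The data has the following coordinates.

- For each direction $i$ and value $j$ there is a *block* $(i,j)$ of total width $32$, divided so that it has initial segments of widths $5$ and $14-\gamma/2$.
- Each light vertex has one private coordinate of width $4$.
- Each heavy vertex has $m$ private coordinates, each of width $mE$.

Let $z_v$ be the binary vector with ones on the blocks $(i,v_i)$ and, if $v$ is light, on its private coordinate. For a line $\ell$ through $v$ in direction $i$, let $o_\ell$ have ones exactly on the blocks $(j,v_j)$ with $j\ne i$.

Each vertex $v$ owns $d$ data points called *links*, one for each line $\ell$ through it. If $\ell$ has direction $i$, the link $t$ is obtained from $z_v$ by keeping only an initial segment of the block $(i,v_i)$, as follows.

| $v$ | segment kept | weight | $a_v=\lVert t-z_v\rVert^2$ | $b_v=\lVert t-o_\ell\rVert^2$ |
|---|---|---|---|---|
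| light | $14-\gamma/2$ | $\mu/d$ | $18+\gamma/2$ | $18-\gamma/2$ |
| heavy | $5$ | $2/d$ | $27$ | $5$ |

A heavy vertex also owns $m$ *satellites* of weight $1/m$. Each is obtained from $z_v$ by setting one of the private coordinates to $1$.

The vectors $t-z_v$ are pairwise orthogonal for the links of one vertex. So are the vectors $t-o_\ell$ for the links of one line. The light links of a line have total weight $W$, and its heavy links have total weight $W'$.

Let $s_v$ be the weighted mean of the points owned by $v$, and let $S$ be the set of these means. By orthogonality $\|s_v-\bar s_v\|=o(1)$, where $\bar s_v=z_v$ for light $v$, and $\bar s_v$ is $z_v$ with its private coordinates set to $1/(3m)$ for heavy $v$.

The squared distance to $\bar s_v$ is $a_v$ for a light link of $v$, $a_v+E/9$ for a heavy link, and $mE-5E/9$ for a satellite. For $u\ne v$, a link $t$ and a satellite $x$ of $v$ satisfy
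$$\|t-\bar s_u\|^2\ge b_v+36,\qquad \|x-\bar s_u\|^2\ge mE+64 .\tag{3}$$
Indeed, if $u$ is on the line $\ell$ of $t$, then $t-o_\ell$ and $\bar s_u-o_\ell$ have disjoint supports, and the latter has squared norm at least $36$. In the other cases the two vectors differ on two full blocks. Thus, for large $d$, the closest centroid of every point is that of its owner.

### The cost ratio

There are $K/n$ lines and $Km/n^2=K-K/n$ satellites. So the vectors $o_\ell$ and the satellites form a solution with $K$ centroids. Its cost is at most $C^*$, the weighted sum of $b_v$ over all links, and
$$\frac{C^*}K=18(1-n^{-2})(1+n^{-3})+\frac{10}{n^2}=18-\frac8{n^2}+O(n^{-3}).$$
Using (1) and $mE-5E/9=36m-12+O(1/m)$, we get
$$\lim_{d\to\infty}\frac{C(S)-C^*}K=\frac{\gamma W+\lambda W'}n+\frac{mE-5E/9}{n^2}=36-\frac{12}{n^2}+O(n^{-3}).$$
Therefore
$$\lim_{d\to\infty}\frac{C(S)}{C^*}=3+\frac2{9n^2}+O(n^{-3}).\tag{4}$$

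### The budgets

Consider a swap of at most $p$ centroids for arbitrary real vectors, and assign every point to a closest centroid after the swap. Call $v$ *removed* or *kept* according to what happens to $s_v$.

Whenever a new centroid receives satellites of a removed heavy vertex $v$, *mark* exactly one of the satellites of $v$ that it receives. Then $v$ has $q_v\le m/2$ marked satellites.

The budget of a point $t$ owned by $v$ is $\|t-s_v\|^2$ plus an increment. The increment is zero if $v$ is kept. If $v$ is removed, it is

- $36/\mu$ for a light link,
- $18-5E/18+4q_v/m$ for a heavy link,
- $5E/9$ for an unmarked satellite, and $5E/9-8$ for a marked one.

The weighted increments of each removed vertex sum to exactly $36$, which is condition 2 of Lemma 1.

Write the budget of a link as $a_v+r_v+o(1)$ and that of a satellite $x$ as $r_x+o(1)$. The values are as follows.

| $v$ | $r_v$ | $r_x$ |
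|---|---|---|
| kept, light | $0$ | |
| kept, heavy | $E/9$ | $mE-5E/9$ |
| removed, light | $36/\mu<36-\gamma$ | |
| removed, heavy | $18-E/6+4q_v/m\le20-E/6<14$ | $mE$, or $mE-8$ if marked |

In every row $a_v+r_v<b_v+36$. By (3), there is $\eta>0$, depending only on $n$, such that for large $d$ and every point $t$ owned by $v$,
$$\|t-s_u\|^2\ge\alpha_t+\eta\quad(u\ne v),\qquad\quad \|t-s_v\|^2\le\alpha_t-\eta\quad(v\text{ removed}).\tag{5}$$
This gives condition 1.

To bound profits we will replace links by sites. The *group* of a vertex $v$ consists of the *vertex site* $(z_v,\mu,r_v)$ if $v$ is light and removed. If $v$ is heavy, it consists of the vertex site $(z_v,2,r_v)$ and the sites $(x,1/m,r_x)$ of its satellites. Kept light vertices have no sites. Each line $\ell$ has two *line sites*, $(o_\ell,W,\gamma)$ and $(o_\ell,W',\lambda)$.

**Lemma 4.** *Let $Y$ be a nonempty set of these sites. Assume that, whenever $Y$ contains satellites of a removed vertex, one of them is marked. If $Y$ is the full group of a removed vertex, then $Q(Y)=0$. Otherwise $Q(Y)\le-\tau$, where $\tau>0$ depends only on $n$.*

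*Proof.* All strict inequalities below hold by margins that depend only on $n$.

First let $Y$ lie within the group of one vertex $v$. By Lemma 2, $P=36+Q(Y)/w(Y)$ is the profit of $Y$ at its mean. For a light vertex, $P=\mu r_v=36$.

Let $v$ be heavy, and let $Y$ contain $j$ satellites. If the vertex site is absent, their cost at their mean is $(j-1)E$. All have $r_x\le mE$, and one has $r_x\le mE-8$. So $P\le E-8/m<36$. If the vertex site is present, then
$$P=2r_v+\sum_{x\in Y}\frac{r_x-mE}m+\frac{jE}{2m+j}.$$
For kept $v$ this is at most $2E/9+E/3<36$. For removed $v$, at most $m-j$ marked satellites lie outside $Y$, and so
$$P\le36+\frac{8(m-j)}m-\frac{2E(m-j)}{3(2m+j)}\le36-\frac{2(m-j)(E-36)}{9m}.$$
This is below $36$ for $j<m$, and $P=36$ for $j=m$.

For general $Y$, the terms inside each group therefore have a nonpositive sum. We bound the other terms using (1) and (2).

(a) Two light vertex sites are at squared distance at least $72$, and any two vertex sites are at squared distance at least $64$. In every case their pair term is at most $-2\gamma\le-27W'$.

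(b) If $x$ is a satellite of $v$ and $(y,w,r)$ is a site outside the group of $v$, then $r_x+r-\|x-y\|^2\le r-\|z_v-y\|^2\le-5$.

(c) A line site is at squared distance at least $64$ from the sites of other lines and from the vertex sites off its line. These pair terms are negative, as $27+36<64$.

(d) The single term of $(o_\ell,W,\gamma)$, together with its pair term with $(o_\ell,W',\lambda)$ if that site is present, is at most
$$W\big(\gamma W-36+W'(\gamma+\lambda)\big)=W(\gamma W'-80/n^2)<0 .$$
Its pair terms with vertex sites on $\ell$ are negative, since $\|z_v-o_\ell\|^2$ is $36$ for light $v$ and $32$ for heavy $v$.

(e) The single term of $(o_\ell,W',\lambda)$ is at most $-28W'$. Its pair term with a vertex site on $\ell$ is at most $\mu\lambda W'$ for a light vertex and $2(14+\lambda-32)W'$ for a heavy one. Both are at most $27W'$.

Suppose that $Y$ contains $(o_\ell,W',\lambda)$ and $j$ vertex sites on $\ell$. The terms in (e), together with the terms in (a) among these vertices, sum to at most
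$$W'\Big(-28+27j-27\binom j2\Big)\le-W'.$$
Two vertices lie on at most one common line, so no term is used twice.

Thus $Q(Y)$ is bounded away from zero from above whenever $Y$ contains a line site. If $Y$ contains no line site but meets two groups, (a) or (b) gives the same conclusion. □

*Proof of Theorem 3.* We show that, for large $d$, every new centroid $c$ has profit at most $36$.

The budgets are bounded in terms of $n$. By (5), there is $\epsilon>0$, depending only on $n$, with the following property: if $\|c-s_v\|\le\epsilon$ for a removed $v$, then $\alpha_t-\|t-c\|^2$ is nonnegative on the points of $v$ and nonpositive on all other points. The profit is then at most the weighted sum of these differences over all points of $v$. Since $s_v$ is their mean, this sum is at most $36$.

Now let $c$ be farther than $\epsilon$ from every removed centroid. Let $X$ be the set of points assigned to $c$, omitting links that contribute negatively to the profit. Every point of $X$ that is a link or has a kept owner satisfies $\|t-c\|^2\le\alpha_t$.

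Call two points *unrelated* if they have distinct kept owners $v,v'$ and are not links of the same line. We claim that unrelated points satisfy
$$\|t-t'\|^2\ge\alpha_t+\alpha_{t'}+1.\tag{6}$$

Suppose first that both are links. If their lines are parallel, the squared distance is at least $64\ge a_v+a_{v'}+10$. Suppose that their directions are $i\ne j$. The blocks of direction $i$ contribute $a_v$ if $v_i=v'_i$, and $64-a_v\ge a_v+10$ otherwise. Direction $j$ is symmetric, and any other direction in which $v$ and $v'$ differ contributes $64$. Since $v\ne v'$, the squared distance is again at least $a_v+a_{v'}+10$. The two budgets sum to at most $a_v+a_{v'}+2E/9+o(1)$, so (6) holds.

A satellite and an unrelated link are at squared distance at least $mE+32$. Two unrelated satellites are at squared distance at least $2mE+64$. This gives (6) in the remaining cases.

Take a maximal family of pairwise unrelated points $t_1,\dots,t_k$ in $X$. By (6), $\langle t_i-c,t_j-c\rangle\le-\frac12$ for $i\ne j$. Hence
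$$0\le\Big\|\sum_i(t_i-c)\Big\|^2\le k\,mE-\frac{k(k-1)}2,$$
and $k\le2mE+1$.

Select the removed vertices, the owners of the $t_i$, and the lines of those $t_i$ that are links. By maximality, every point of $X$ is owned by a selected vertex or is a link of a selected line. Divide the links of $X$ into classes: one for each selected vertex and, for the remaining links, one light and one heavy class for each selected line. The numbers of classes and of satellites in $X$ are bounded in terms of $n$.

Let $T$ be a nonempty class, and let $y$ be the corresponding $z_v$ or $o_\ell$. Then $\|y-c\|$ is bounded, and orthogonality gives
$$\Big\|\sum_{t\in T}w_t(t-y)\Big\|\le\frac2d\sqrt{27nd}=o(1).$$
Expanding $\|t-c\|^2$ around $y$ shows that $T$ contributes $w(T)(r-\|y-c\|^2)+o(1)$ to the profit, where $r$ is $r_v$, $\gamma$ or $\lambda$, as appropriate.

If $r\le\|y-c\|^2$, we drop the class. This always happens for the class of a kept light vertex. Otherwise we raise $w(T)$ to the full weight of the corresponding site. Let $Y$ consist of the resulting sites and all satellites in $X$. The profit of $c$ is at most
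$$\sum_{i\in Y}w_i\big(r_i-\|y_i-c\|^2\big)+o(1).$$

If $Y$ is empty, we are done. Otherwise Lemma 4 applies, by the marking rule, and we use Lemma 2. If $Y$ is the full group of a removed vertex $v$, its mean is $\bar s_v$ and its weight exceeds $1$, so the profit is at most $36-\epsilon^2+o(1)$. For any other $Y$ the profit is at most $36-\tau/w(Y)+o(1)$, and $w(Y)$ is bounded in terms of $n$. In both cases the profit is below $36$ for large $d$.

By Lemma 1, $S$ is $p$-stable for $p=n(n-1)/2$. For a general large $p$, take the least $n$ with $n(n-1)/2\ge p$. Then $n^2=2p+O(\sqrt p)$, and (4) gives
$$\rho_p\ge3+\frac1{9p}-O(p^{-3/2}).$$
The statement for all $p$ follows because $\rho_p$ is nonincreasing in $p$. □
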